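# On the Sharp Sobolev Range of Universal Approximation by Deep Fully Convolutional Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep fully convolutional networks of constant width and kernel size 2 are known to approximate shift invariant and shift equivariant targets in $L^p$. We ask how far the norm can be strengthened. For images with $N\ge3$ pixels, we prove that the continuous-layer networks approximate all equivariant mappings in $W^{s,p}$ if and only if $s<1$ and $sp\le\lfloor (N-1)/2\rfloor$. After sum or max pooling, first derivatives can be approximated too. For $0<s\le1$, invariant universality holds if $sp<\lfloor N/2\rfloor$ and fails if $sp>\lfloor N/2\rfloor$. The positive results need only one channel and kernel size 2, and they carry over to residual networks and two-channel non-residual networks. The negative results hold for flows of every width and kernel size.

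## 1. Introduction

A fully convolutional neural network (FCNN) with periodic boundary conditions commutes with translations of the image. It represents a *shift equivariant* mapping, or a *shift invariant* function if it ends with a pooling layer. Li, Lin and Shen [1] proved that such networks approximate every target with the same symmetry in $L^p$, at constant width and kernel size 2. Their central theorem concerns flows of one-channel convolutional vector fields, and their theorems on discrete networks follow from it.

Convergence in $L^p$ says nothing about how the error oscillates. This matters when a network is differentiated in its input, for instance to obtain a force from a learned energy. On the other hand, flows are homeomorphisms, so they cannot be universal in the uniform norm [5]. The Sobolev spaces $W^{s,p}$ lead from one regime to the other, since they embed in the continuous functions when $sp>N$, where $N$ is the number of pixels.

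In this paper we locate the transition. It occurs near $sp=N/2$, well before uniform convergence is at stake. Its exact position depends on the symmetry and on the last layer. For $32\times32$ images, the equivariant flows are universal exactly when $s<1$ and $sp\le511$. The pooled flows are universal in $W^{1,p}$ for $p<512$, and are not for $p>512$.

In summary, we prove three things. First, the minimal architectures of [1] are universal throughout these Sobolev ranges. Second, no increase in width or kernel size lets a flow pass the critical exponents. Third, when $N$ is even, the images fixed by a half-period shift lower the equivariant exponent by exactly one, but leave the invariant exponent unchanged. The two problems, which run in parallel in $L^p$, therefore have different answers.

## 2. Formulation and main results

Let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, with all $n_i\ge2$ and $N=|G|\ge3$. Images are points of $\mathbb X=\mathbb R^G$. Shifts and convolutions are given by
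$$[\mathcal T_hx]_i=x_{i+h},\qquad w*x=\sum_jw_j\mathcal T_jx .$$
A kernel has size $\ell$ if it is supported in $\{0,\dots,\ell-1\}^d$. With $\sigma=\mathrm{ReLU}$, put
$$\mathcal F_{r,\ell}=\Big\{\sum_{i=1}^rv_i\sigma(w_i*\cdot+b_i\mathbf 1):\ v_i,b_i\in\mathbb R,\ w_i\text{ of size }\ell\Big\}.$$
As in [1], the families $\mathbf{eqCNN}_{r,\ell}$, $\mathbf{eqresCNN}_{r,\ell}$ and $\mathbf{eqCODE}_{r,\ell}$ consist of finite compositions of, respectively, the maps $f$, the maps $\mathrm{id}+f$, and the flow maps of $\dot z=f(z)$, where $f\in\mathcal F_{r,\ell}$.

Composing with a pooling operator $g$ gives $\mathbf{CNN}_{r,\ell}$, $\mathbf{resCNN}_{r,\ell}$ and $\mathbf{CODE}_{r,\ell}$. We write PL for continuous and piecewise affine with finitely many polyhedral pieces. We assume that $g$ is PL and permutation invariant, and that
$$g(x+t\mathbf 1)=g(x)+ct\quad\text{for a constant }c>0.\tag{2.1}$$
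Sum, mean, max and median pooling all qualify.

Throughout, $1\le p<\infty$ and $Q=(-a,a)^G$ is a cube. For $0<s<1$, the norm of $W^{s,p}(Q)$ is $\|f\|_p+[f]_{s,p}$, where
$$[f]_{s,p}^p=\int_Q\int_Q\frac{|f(x)-f(y)|^p}{|x-y|^{N+sp}}\,dx\,dy .$$

**Definition 2.1 (Sobolev UAP).** A family has the shift invariant (or equivariant) *universal approximation property in $W^{s,p}$* if, for every $Q$, its closure in $W^{s,p}(Q)$ contains all smooth invariant functions (or equivariant mappings).

By smoothing and averaging over $G$, the closure then contains all targets in $W^{s,p}(Q)$ with that symmetry.

**Theorem 2.1 (Invariant approximation).** *Let $0<s\le1$.*

1. *If $sp<\lfloor N/2\rfloor$, then $\mathbf{CODE}_{1,2}$, $\mathbf{resCNN}_{1,2}$ and $\mathbf{CNN}_{2,2}$ have the shift invariant UAP in $W^{s,p}$.*
2. *If $sp>\lfloor N/2\rfloor$, then no family $\mathbf{CODE}_{r,\ell}+\mathbb R$ has it.*

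### 2.1. Comparison with previous work

The closest results are the $L^p$ theorems of [1], of [2] for full-size kernels, and of [3] without symmetry. The density of diffeomorphisms in $L^p$ goes back to Brenier and Gangbo [4].

In stronger norms, Ishikawa et al. [6] prove Sobolev approximation by unconstrained neural ODEs. Cai and Tai [7] prove uniform approximation by zero-padded convolutional flows, which break the symmetry. In both cases the targets of the flows are diffeomorphisms. Agrachev and Letrouit [8] study the controllability of generic equivariant systems. Here the vector fields are prescribed and local, no dimension is added, and the target need not be invertible.

Several of our tools come from elsewhere.

- Hencl and Malý [9] and Hencl and Onninen [10] used linking numbers to control the Jacobian sign of $W^{1,p}$ homeomorphisms and their weak limits for $p>\lfloor N/2\rfloor$. Section 4.1 uses the same mechanism.
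- Retraction onto a skeleton is the method of Federer and Fleming [11]. It was used for the density of manifold-valued Sobolev maps in [12, 13].
- General position and finger moves are classical in PL topology. See [14] for the basic facts on polyhedra used below.
- The bracket identity (3.2) is a variant of a device of Kaliman and Kutzschebauch [15].

Our contribution is the construction that reaches the topological bounds with minimal layers, including the equivariant endpoint, together with the additional obstruction for even $N$.

### 2.2. Universal approximation for equivariant networks

Without pooling we obtain a complete classification. Put
$$\kappa=\lfloor (N-1)/2\rfloor .$$

**Theorem 2.2 (Equivariant approximation).** *Let $s>0$.*

1. *If $s<1$ and $sp\le\kappa$, then $\mathbf{eqCODE}_{1,2}$, $\mathbf{eqresCNN}_{1,2}$ and $\mathbf{eqCNN}_{2,2}$ have the shift equivariant UAP in $W^{s,p}$.*
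2. *In every other case, no family $\mathbf{eqCODE}_{r,\ell}$ has it.*

*Remark 2.1.* We prove the second parts of both theorems for the larger class $\mathcal I$ of Lipschitz homeomorphisms of $\mathbb X$ that are isotopic to the identity through equivariant homeomorphisms. It contains convolutional flows with any Lipschitz activation, and residual networks whose residual branches are contractions.

*Remark 2.2.* The assumption $N\ge3$ is necessary, also for the equivariant half of [1, Theorem 2.3]. If $N=2$, equivariant flows preserve the sign of $x_0-x_1$. They cannot approximate the exchange of the two pixels, even in $L^p$.

### 2.3. The dynamical systems approach

Let $\Sigma=\bigcup_{h\ne0}\ker(\mathcal T_h-I)$ be the set of images with a nontrivial period, and let $\Omega=\mathbb X\setminus\Sigma$. Note that
$$\dim\ker(\mathcal T_h-I)=N/\operatorname{ord}(h).\tag{2.2}$$

Call $\mathrm{id}+V$ *elementary* if $V$ is bounded and equivariant, vanishes on $\Sigma$, and has Lipschitz constant at most $1/4$. Let $\mathcal B$ be the set of finite compositions of elementary mappings. The next proposition replaces the point matching property of [1], which gives no control of derivatives.

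**Proposition 2.1.** *Every $\psi\in\mathcal B$ lies in the $W^{1,p}(Q)$ closure of each of $\mathbf{eqCODE}_{1,2}$, $\mathbf{eqresCNN}_{1,2}$ and $\mathbf{eqCNN}_{2,2}$.*

## 3. Sufficiency Results

We first sketch the argument. By Proposition 2.1 we may work with $\mathcal B$. We collapse the cube onto a fine $k$-dimensional skeleton, which costs little when $s<1$ and $sp<k+1$. We then move the skeleton to its target position. In general position it meets itself or $\Sigma$ only at finitely many of its points. We hold those points back, which costs little when $sp\le k$. For $s=1$, a further collapse along level sets of the target preserves its gradient.

### 3.1. Proof of Proposition 2.1

Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives. For $f\in C_b^\infty(\mathbb X)$, define the equivariant field $[X_f(x)]_i=f(\mathcal T_ix)$. The Lie bracket of fields corresponds to
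$$[f,f']=X_f\cdot\nabla f'-X_{f'}\cdot\nabla f.$$

Let $\mathcal G$ be the group generated by the flows of the *ridge fields* $u(w*x)$. Here $w$ has size 2, and $u\in C_b^\infty(\mathbb R)$ acts pixelwise. Let $\mathcal L$ consist of those $f\in C_b^\infty$ for which every flow map of $X_f$ is a $C^1_{\rm loc}$ limit of elements of $\mathcal G$.

The Lie–Trotter formula shows that $\mathcal L$ is a vector space. By continuous dependence, it is closed in $C_b^\infty$ under $C^1_{\rm loc}$ convergence. It is invariant under conjugation by its own flows. Differentiating such a conjugation in time shows that it is closed under brackets.

Below, $e$ denotes a standard generator of $G$. Trigonometric polynomials are sums of ridge functions, so $\mathcal L$ contains every $C_b^\infty$ function of $(x_0,x_e)$.

**Step 1. Images with distinct pixel values.** Let $I_j$, $j\in G$, be disjoint open intervals. For $P\subset G$ put $I_P=\prod_{j\in P}I_j$, and regard elements of $C_c^\infty(I_P)$ as functions of the pixels in $P$. We know that $C_c^\infty(I_P)\subset\mathcal L$ for $P=\{0\}$.

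Suppose this holds for a proper subset $P\ni0$. Choose $i\in P$ and $e$ with $j=i+e\notin P$. For $f\in C_c^\infty(I_P)$, $\chi\in C_c^\infty(I_i)$ and $\beta\in C_c^\infty(I_j)$, the disjointness of the intervals gives
$$[\chi(x_0)\beta(x_e),f]=\beta(x_j)\big(\chi(x_i)\partial_if-\delta_{i0}\chi'(x_i)f\big).\tag{3.1}$$
Take $\chi_1(t)=1$ and $\chi_2(t)=t$ near the $i$th projection of $\operatorname{supp}f$. Then
$$[\chi_1(x_0)\beta(x_e),x_if]-[\chi_2(x_0)\beta(x_e),f]=(1+\delta_{i0})\,\beta(x_j)f.\tag{3.2}$$
These products span a $C^1$-dense subspace of $C_c^\infty(I_{P\cup\{j\}})$. By induction, $C_c^\infty(I_G)\subset\mathcal L$. A partition of unity gives $C_c^\infty(D)\subset\mathcal L$, where $D$ is the set of images with pairwise distinct values.

**Step 2. Aperiodic images.** We use the perturbation argument of [1]. Given $y\in\Omega$, choose $z$ in its $\mathcal G$-orbit with the largest number of distinct values. Then $z\in\Omega$.

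If $z\notin D$, there are $i,j,e$ with $z_i=z_j$ and $z_{i+e}\ne z_{j+e}$, since otherwise an equality of two pixels would propagate to a period of $z$. A short flow of $\tanh(\mathcal T_ex)$ separates $z_i$ from $z_j$ and creates no new equality. This contradicts the choice of $z$.

The sets $\varphi^{-1}(D)$, $\varphi\in\mathcal G$, therefore cover $\Omega$. Conjugation and a partition of unity give $C_c^\infty(\Omega)\subset\mathcal L$.

**Step 3. Elementary mappings.** First let $V$ be smooth, equivariant and compactly supported in $\Omega$, with $\operatorname{Lip}V<1$. Then $\mathrm{id}+V$ is the time-one map of the field $V\circ(\mathrm{id}+tV)^{-1}$. Freezing $t$ on short intervals shows that it lies in the $C^1_{\rm loc}$ closure of $\mathcal G$.

For an elementary $\mathrm{id}+V$, multiply $V$ by
$$\min\{1,(n\operatorname{dist}(x,\Sigma)-1)_+\}\cdot\min\{1,(2-|x|/n)_+\}.$$
Since $|V|\le\operatorname{dist}(\cdot,\Sigma)/4$, the product has Lipschitz constant at most $3/4+\|V\|_\infty/n$. Radial mollification then gives fields of the preceding kind that converge to $V$ in $W^{1,p}_{\rm loc}$.

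In a composition, replace the factors one at a time, starting from the outside. This is justified because right composition with a bi-Lipschitz map is continuous in $W^{1,p}_{\rm loc}$, as is left composition with a smooth Lipschitz map. Thus $\mathcal B$ lies in the closure of $\mathcal G$.

**Step 4. ReLU layers.** It remains to approximate the flow $\phi_t$ of a ridge field in $W^{1,\infty}$ on bounded sets. Work in a large box containing the relevant trajectories.

On an interval strictly containing the range of the entries of $w*x$, interpolate $u$ linearly with mesh $\varepsilon$. The interpolant is a constant plus $\sum_iv_i\sigma(\cdot-b_i)$. Here $\sum|v_i|\le C$, and $|v_i|\le C\varepsilon$ for every kink $b_i$ in that range. The constant is a unit with zero kernel.

Let $B_\tau$ be the composition of the time-$\tau$ flows of the corresponding one-channel fields, or of their Euler steps. If $\tau\ll\varepsilon$, each entry of $w*x$ meets at most one kink during this composition. Hence
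$$B_\tau=\mathrm{id}+\tau u(w*\cdot)+O(\varepsilon\tau)=\phi_\tau+O(\varepsilon\tau)\quad\text{in }W^{1,\infty}.$$
Since $D\phi_\tau=I+O(\tau)$ and $D^2\phi_\tau=O(\tau)$, the $W^{1,\infty}$ errors after $n$ repetitions satisfy $E_{n+1}\le(1+C\tau)E_n+C\varepsilon\tau$. At a fixed time the error is $O(\varepsilon)$.

This settles the first two families. For the third, [1, Lemma 2.1] states that every member of $\mathbf{eqresCNN}_{1,2}$ agrees on any given compact set with a member of $\mathbf{eqCNN}_{2,2}$. ∎

### 3.2. Collapsing onto a skeleton

Fix $Q$, $p$ and $0<s\le1$, and let $\mathcal A$ be the closure of $\mathcal B$ in $W^{s,p}(Q)$. By Proposition 2.1, all three architectures approximate every element of $\mathcal A$.

**Lemma 3.1.**

1. *Left composition with a PL map is continuous in $W^{s,p}(Q)$. If $s<1$, the same holds for every Lipschitz map.*
2. *Let $s<1$, $1\le q\le p$ and $q>sp$. For every $R>0$,*
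$$[f]_{s,p}^p\le C\big(R^{-sp}\|f\|_p^p+R^{q-sp}\|f\|_\infty^{p-q}\|Df\|_q^q\big).\tag{3.3}$$
*In particular, a sequence that is bounded in $L^\infty\cap W^{1,q}$ and tends to zero in $L^p$ tends to zero in $W^{s,p}$.*

*Proof.* Let $f_n\to f$. It suffices to consider subsequences along which the functions and their gradients (or fractional difference quotients) converge almost everywhere and are dominated in $L^p$. For $s<1$, part 1 is then dominated convergence.

For $s=1$, let $\psi$ equal the affine map $\psi_P$ on each closed piece $P$. For almost every $x$, we have $D(\psi\circ f)(x)=D\psi_P\,Df(x)$ for every $P$ containing $f(x)$, and likewise for $f_n$. For large $n$, every piece containing $f_n(x)$ contains $f(x)$. Dominated convergence applies again.

For part 2, use
$$\int_{Q\cap(Q-z)}|f(x+z)-f(x)|^pdx\le C\min\{\|f\|_p^p,\ |z|^q\|f\|_\infty^{p-q}\|Df\|_q^q\},$$
and split the integral in $z$ at $|z|=R$. ∎

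The hyperplanes $x_i\in\delta\mathbb Z$ and $x_i-x_j\in\delta\mathbb Z$ define the Kuhn triangulation of mesh $\delta$. It is shift invariant. By (2.2), it contains $\Sigma$ as a subcomplex of dimension at most $N/2$.

Pass to its barycentric subdivision. A vertex has *type* $j$ if it is the barycenter of a $j$-simplex. Each $N$-simplex has one vertex of each type, and shifts preserve types. We write $\lambda_v$ for the barycentric coordinate of a vertex $v$.

Let $1\le k<N/2$ and $sp<k+1$. Fix $q<k+1$ as in Lemma 3.1 if $s<1$, and put $q=p$ if $s=1$. Let $W\subset\Omega$ be an invariant set of vertices containing the set $W_k$ of all vertices of type at least $N-k$. Define
$$\mu=\sum_{v\in W}\lambda_v,\qquad \rho=\mu^{-1}\sum_{v\in W}\lambda_vv.$$

In each $N$-simplex meeting $Q$, take the face spanned by its vertices in $W$, and let $K$ be the union of these faces. It is a compact invariant polyhedron in $\Omega$, and $\rho$ maps almost all of $Q$ into $K$.

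**Lemma 3.2.** *We have $\rho\in\mathcal A$ and $|\rho-\mathrm{id}|\le C\delta$. On each $N$-simplex $\Delta$, we have $\int_\Delta|D\rho|^q\le C|\Delta|$. The constants depend only on $N,k,q$.*

*Proof.* Put $c_v=1$ for $v\in W$ and $c_v=e^{-t}$ otherwise, and define
$$\rho_t=\frac{\sum c_v\lambda_vv}{\sum c_v\lambda_v}.$$
These equivariant maps form a one-parameter group that preserves every simplex and fixes $\Sigma$ pointwise. They are elementary for small $t$, so they all belong to $\mathcal B$.

For $t\ge0$ the denominator is at least $\mu$. Since $|\nabla\lambda_v|\le C/\delta$, it follows that $|D\rho_t|\le C/\mu$. On each simplex, $\mu$ is at least a sum of $k+1$ barycentric coordinates. For uniformly distributed $x$, this sum has density proportional to $m^k(1-m)^{N-k-1}$ on $[0,1]$. Thus $\mu^{-q}$ has bounded mean.

Dominated convergence gives $\rho_t\to\rho$ in $W^{1,q}$ as $t\to\infty$. For $s<1$, apply Lemma 3.1. ∎

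Given $f\in\mathcal A$ with values in a compact invariant polyhedron $K\subset\Omega$, say that *points are removable* if the following holds. For every finite $Z\subset K$, there are invariant PL functions $\eta_n:K\to[0,1]$, equal to 1 on $Z$, with $\eta_n\circ f\to0$ in $W^{s,p}$.

**Lemma 3.3.** *If $W=W_k$, $s<1$ and $sp\le k$, then points are removable for $f=\rho$.*

*Proof.* We may assume that $Z$ is invariant. Put $\eta_\varepsilon=(1-\operatorname{dist}_\infty(\cdot,Z)/\varepsilon)_+$.

For $x$ uniform in an $N$-simplex, $\rho(x)$ is uniform on a $k$-face and independent of $\mu(x)$. With $\delta$ fixed, this gives
$$\|\eta_\varepsilon\circ\rho\|_p^p\le C\varepsilon^k,\qquad\|D(\eta_\varepsilon\circ\rho)\|_q^q\le C\varepsilon^{k-q}.$$
Taking $R=\varepsilon$ in (3.3), we get $[\eta_\varepsilon\circ\rho]_{s,p}^p\le C\varepsilon^{k-sp}$. This suffices if $sp<k$.

If $sp=k$, then $p>1$, so $W^{s,p}$ is reflexive and $\eta_\varepsilon\circ\rho\to0$ weakly. By Mazur's lemma, finite convex combinations converge strongly. The corresponding combinations of the $\eta_\varepsilon$ have all the required properties. ∎

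### 3.3. Moving a polyhedron

In this subsection, $f\in\mathcal A$ takes values in a compact invariant polyhedron $K\subset\Omega$. Call an equivariant PL map $u:K\to\mathbb X$ *attainable* if $u\circ f\in\mathcal A$. The inclusion is attainable.

**Lemma 3.4.** *Let $u_0,u_1$ be equivariant PL maps, with $u_0$ attainable. If $u_t=(1-t)u_0+tu_1$ is injective for all $0\le t<1$, then $u_1$ is attainable.*

*Proof.* For $t<1$, injectivity and equivariance give $u_t(K)\subset\Omega$. Extend $(u_1-u_0)\circ u_t^{-1}$ to a PL map with compact support in $\Omega$, and average over $G$ to obtain an equivariant extension $V$. Then
$$u_{t+\tau}=(\mathrm{id}+\tau V)\circ u_t .$$
For small $|\tau|$, both $\mathrm{id}+\tau V$ and its inverse are elementary and PL. By Lemma 3.1, left composition with either preserves $\mathcal A$. Attainability is therefore locally constant on $[0,1)$. Finally, let $t\to1$. ∎

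**Lemma 3.5.** *Let $\dim K\le k$. Suppose that $2k+1<N$, or that $2k+1=N$ and points are removable. If an equivariant PL map $u$ is homotopic to the inclusion through equivariant maps $K\to\Omega$, then $u$ is attainable.*

*Proof.* **Step 1. Discretizing the homotopy.** Let $H_t$ be the homotopy. Choose $\gamma>0$ such that $|\mathcal T_hH_t-H_t|\ge10\gamma$ on $K$ for all $t$ and all $h\ne0$.

Take an invariant triangulation on whose simplices $u$ is affine and every $H_t$ oscillates by less than $\gamma$. Take times $0=t_0<\dots<t_m=1$ with $|H_{t_{i+1}}-H_{t_i}|<\gamma$.

For each $i$ and one vertex $v$ in each orbit, draw a position $p_i(v)$ independently and uniformly from the ball of radius $\gamma'<\gamma$ about $H_{t_i}(v)$. Extend these positions equivariantly. Pass from $p_i$ to $p_{i+1}$ one orbit at a time. This gives maps $u_0,\dots,u_M$, affine on simplices, with
$$u_{j+1}=u_j+\sum_{v\in O}\lambda_ve_v,$$
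where $O$ is the moving orbit and $e_v$ is the displacement of $v$.

Almost surely, the following holds at every step. Any set of at most $N+1$ vertices from distinct orbits has affinely independent images under $u_j$. If the set has at most $N$ vertices, no $e_v$ is parallel to the affine span of these images.

**Step 2. There are finitely many possible collisions.** For $t\in[0,1]$ and an invariant PL function $\eta:K\to[0,1]$, consider
$$w=u_j+t\sum_{v\in O}(\lambda_v-\eta)_+e_v.\tag{3.4}$$
It is within $3\gamma$ of the relevant $H_{t_i}$.

Suppose $w(y)=w(y')$ with $y\ne y'$, and let $\Delta,\Delta'$ be simplices containing these points. The $H_{t_i}$-images of the vertices of $\Delta\cup\Delta'$ are within $8\gamma$ of one another. These vertices therefore lie in distinct orbits. There are at most $2k+2\le N+1$ of them, so $u_j(y)\ne u_j(y')$. Hence exactly one of them, say $v$, belongs to $O$, and
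$$u_j(y)-u_j(y')=\beta e_v,\qquad\beta\ne0.\tag{3.5}$$

By Step 1, this requires $N+1$ vertices. Thus $2k+1=N$, and $\Delta,\Delta'$ are disjoint. The vector $e_v$ has a unique expansion in the images of these vertices with coefficients summing to zero. The barycentric coordinates of $y$ sum to one, so (3.5) determines $\beta$, $y$ and $y'$.

Collect these points, over all pairs of simplices, in a finite set $Z$. It does not depend on $t$ or $\eta$, and it is empty if $2k+1<N$. If $\eta=1$ on $Z$, then $w=u_j$ on $Z$. In that case $w$ is injective for every $t$.

**Step 3. Passing to the limit.** Suppose $u_j$ is attainable. By Lemma 3.4, so is (3.4) at $t=1$ whenever $\eta=1$ on $Z$. If $Z$ is empty, take $\eta=0$. Otherwise let $\eta\circ f\to0$, and note that $w\circ f$ is a fixed PL function of $(f,\eta\circ f)$. In both cases $u_{j+1}$ is attainable.

For small $\gamma'$, the map $u_0$ is Lipschitz-close to the inclusion, so Lemma 3.4 starts the induction. As $\gamma'\to0$, the map $u_M$ tends to $u$ in a fixed finite-dimensional space of PL maps. Hence $u$ is attainable. ∎

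### 3.4. Proof of the first part of Theorem 2.2

Let $F$ be smooth and equivariant. Take $k=\kappa$, $W=W_k$ and $f=\rho$.

**Step 1. Reduction to the skeleton.** For one vertex $v$ of $K$ in each orbit, draw $u(v)$ independently and uniformly within distance $\delta$ of $F(v)$. Extend $u$ equivariantly, and affinely on simplices.

By Lemma 3.2, $u\circ\rho-F$ is $O(\delta)$ in $L^\infty$ and is bounded in $W^{1,q}$ independently of $\delta$. By Lemma 3.1, it tends to zero in $W^{s,p}$. It suffices to show, for fixed $\delta$, that $u$ is almost surely attainable.

**Step 2. Finitely many segments meet $\Sigma$.** Let $Z$ be the set of $y\in K$ for which the segment $[y,u(y)]$ meets $\Sigma$.

Fix $h\ne0$. By (2.2), the codimension of $\ker(\mathcal T_h-I)$ is at least $N/2$ for even $N$, and at least $2N/3$ for odd $N$. In both cases it is at least $k+1$. Choose a linear surjection $P:\mathbb X\to\mathbb R^{k+1}$ that vanishes on this kernel.

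For a simplex of $K$ with vertices $v_0,\dots,v_k$, let $A$ and $B$ be the square matrices with columns $Pv_i$ and $Pu(v_i)$. The vertices have different types and hence lie in different orbits, so $B$ has a density.

If the segment from $y$ meets the kernel at time $t$, then $t>0$ because $K\subset\Omega$. The barycentric coordinates of $y$ then lie in $\ker((1-t)A+tB)$. Almost surely $\det B\ne0$, so only finitely many $t$ are possible. Matrices of corank at least two form a set of codimension four, so almost surely the line $B+\mathbb RA$ avoids them. Each $t$ then contributes at most one $y$. Thus $Z$ is finite.

**Step 3. Holding back $Z$.** With $\eta_n$ from Lemma 3.3, set
$$u^n(y)=y+(1-\eta_n(y))(u(y)-y).$$
The straight homotopy from the inclusion to $u^n$ stays in $\Omega$.

Extend $u^n$ to an equivariant Lipschitz map on $\mathbb X$, and interpolate it on finer and finer Kuhn triangulations. The interpolants are equivariant and uniformly Lipschitz, and they converge uniformly. Their restrictions to $K$ are eventually homotopic to $u^n$ in $\Omega$, so they are attainable by Lemmas 3.3 and 3.5.

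Part 2 of Lemma 3.1 now gives $u^n\circ\rho\in\mathcal A$, and part 1 gives $u^n\circ\rho\to u\circ\rho$. ∎

### 3.5. Proof of the first part of Theorem 2.1

Let $F$ be smooth and invariant. If $s<1$ and $sp\le\kappa$, apply Theorem 2.2 to $c^{-1}(F-g(0))\mathbf 1$ and compose with $g$. This covers $N=3$.

Now let $N\ge4$ and $k=\lfloor N/2\rfloor-1$. Then $k\ge1$, $sp<k+1$ and $2k+1<N$. By interpolation, we may assume that $F$ is affine on the simplices of a fixed Kuhn triangulation.

**Step 1. Functions that factor through a $k$-dimensional polyhedron.** Suppose $f\in\mathcal A$ takes values in a compact invariant polyhedron in $\Omega$ of dimension at most $k$. On this polyhedron define
$$u(y)=y+c^{-1}(F(y)-g(y))\mathbf 1 .$$
Since $\Omega+\mathbb R\mathbf 1=\Omega$, Lemma 3.5 gives $u\circ f\in\mathcal A$. By (2.1), $g\circ u\circ f=F\circ f$. Lemma 3.1 shows that the pooled networks approximate $F\circ f$.

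If $s<1$, take $f=\rho$ with $W=W_k$. Lemmas 3.1 and 3.2 give $F\circ\rho\to F$ as $\delta\to0$, which finishes this case.

**Step 2. Preserving the gradient.** Let $s=1$ and $\varepsilon>0$. Choose a finite invariant family of disjoint closed cubes $C_j\subset Q$ that covers $Q$ up to measure less than $\varepsilon$. We require each cube to lie in the interior of one of the fixed $N$-simplices and, if $\nabla F\ne0$ there, to have an edge parallel to $\nabla F$. These cubes lie in $\Omega$, and $G$ permutes them freely.

Let $C_j'$ and $C_j''$ be the concentric cubes scaled by $1-\gamma$ and $1-2\gamma$. Choose $\gamma$ so small that the $C_j''$ still cover $Q$ up to measure $\varepsilon$.

Let $W$ consist of $W_k$ and all vertices in $\bigcup C_j''$. The map $\rho$ is the identity on every simplex contained in some $C_j''$. For small $\delta$, the other simplices meeting $Q$ have total measure at most $2\varepsilon$. By Lemma 3.2,
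$$\|F\circ\rho-F\|_{W^{1,p}(Q)}^p\le C\varepsilon,\tag{3.6}$$
where $C$ does not depend on $\varepsilon$, the cubes or $\delta$. Also, for small $\delta$, every simplex of $K$ of dimension greater than $k$ lies in some $C_j'$.

**Step 3. Collapsing the cubes along level sets.** Choose coordinates $\xi\in[-1,1]^N$ on the cubes, compatibly with shifts, such that $F$ depends only on $\xi_N$. For $i<N$, let $\theta_i$ be the identity outside the cubes. Inside them, let it replace $\xi_i$ by
$$\operatorname{sgn}(\xi_i)\big(|\xi_i|-\gamma^{-1}(1-\|\xi\|_\infty)\big)_+ .$$
This equivariant PL map preserves each cube and satisfies $F\circ\theta_i=F$. It is nondecreasing in $\xi_i$, so $(1-t)\mathrm{id}+t\theta_i$ is injective for $t<1$.

Put $\theta=\theta_{N-1}\circ\dots\circ\theta_1$. Repeated use of Lemma 3.4 gives $\theta\circ\rho\in\mathcal A$. Since $\theta$ maps each $C_j'$ to a segment, the polyhedron $\theta(K)\subset\Omega$ has dimension at most $k$. By Step 1, the networks approximate $F\circ\theta\circ\rho=F\circ\rho$. Together with (3.6), this proves the result. ∎

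## 4. Sharpness Results

A small Sobolev error forces a small uniform error on most translates of a low-dimensional sphere. We record this standard fact in the form we need.

**Lemma 4.1.** *Let $0<s\le1$, and let $S$ be a finite union of round spheres of dimension at most $k<sp$. If $Q$ contains the 3-neighborhood of $S$, then every continuous $f$ satisfies*
$$\Big(\int_{|z|<1}\sup_{S+z}|f|^p\,dz\Big)^{1/p}\le C\|f\|_{W^{s,p}(Q)}.$$

*Proof.* Let $A_nf(x)$ be the average of $f$ over the ball of radius $2^{-n}$ about $x$. Cover $S$ by $C2^{nk}$ balls $B$ of that radius centered on $S$. Jensen's inequality gives
$$\sup_{B+z}|A_{n+1}f-A_nf|^p\le C2^{2nN}\iint_{(2B+z)^2}|f(x)-f(y)|^p\,dx\,dy,$$
where $2B$ is the concentric ball of twice the radius. The integral of the right side over $|z|<1$ is at most
$$C2^{nN}\iint_{x,y\in Q,\ |x-y|\le2^{2-n}}|f(x)-f(y)|^p\,dx\,dy\le C2^{-nsp}\|f\|_{W^{s,p}}^p.$$
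Sum over the balls, and apply Minkowski's inequality to $f=A_0f+\sum_n(A_{n+1}f-A_nf)$. The first term is bounded by $C\|f\|_p$, and the series $\sum_n2^{n(k-sp)/p}$ converges. ∎

### 4.1. Sharpness of the invariant exponent

*Proof of the second part of Theorem 2.1.* Let $m=\lfloor N/2\rfloor$, so that $m+\kappa=N-1$. In $\mathbb R^m\times\mathbb R\times\mathbb R^\kappa$, the spheres
$$A=\{(x,t,0):|x|^2+t^2=1\},\qquad B=\{(0,t,y):(t-1)^2+|y|^2=1\}$$
have linking number $\pm1$. Scale and translate them into a ball in $\Omega$ whose shifts are pairwise disjoint. Summing the shifts of a bump function gives a smooth invariant $F$ that equals 0 near $A$ and 1 near $B$.

Let $\varphi\in\mathcal I$. By homotopy invariance, the Gauss map
$$(x,y)\longmapsto\frac{\varphi(x)-\varphi(y)}{|\varphi(x)-\varphi(y)|},\qquad(x,y)\in(A+z)\times(B+z),$$
has degree $\pm1$, so it is surjective. For some pair $(x,y)$, the difference $\varphi(x)-\varphi(y)$ is therefore a positive multiple of $\mathbf 1$. By (2.1), $g(\varphi(x))>g(\varphi(y))$.

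For all $z$ in a small ball independent of $\varphi$, we have $F(x)=0$ and $F(y)=1$. Hence, for every $b\in\mathbb R$,
$$\sup_{(A\cup B)+z}|g\circ\varphi+b-F|\ge\tfrac12 .$$
If $sp>m$, Lemma 4.1 bounds $\|g\circ\varphi+b-F\|_{W^{s,p}(Q)}$ below by a positive constant independent of $\varphi$ and $b$. ∎

### 4.2. Sharpness of the equivariant exponent

*Proof of the second part of Theorem 2.2.* There are three cases.

**The case $s\ge1$.** Every $\varphi\in\mathcal I$ is Lipschitz and preserves orientation, so $\det D\varphi\ge0$ almost everywhere. This inequality passes to $W^{1,1}$ limits. It fails for the equivariant reflection $x\mapsto x-\frac2N(\sum_ix_i)\mathbf 1$.

**The case $s<1$, $sp>\kappa$, $N$ odd.** Here $\kappa=\lfloor N/2\rfloor$. With $F$ from Section 4.1, the mapping $F\mathbf 1$ cannot be approximated, since mean pooling would then approximate $F$.

**The case $s<1$, $sp>\kappa$, $N$ even.** Choose $h\in G$ of order two. The eigenspaces $E_\pm$ of $\mathcal T_h$ both have dimension $N/2$. Let $P$ be the orthogonal projection onto $E_-$, and let $S$ be the unit sphere of $E_-$. Then $\dim S=\kappa$.

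An equivariant homeomorphism preserves $E_+$ and its complement. For $\varphi\in\mathcal I$ and $|z|<1$, the map $y\mapsto P\varphi(y+z)$ is therefore homotopic to the inclusion of $S$ in $E_-\setminus\{0\}$. It has degree one.

Decompose $\mathbb X=E_+\oplus E_-$ into real irreducible representations of $G$, and choose one summand of $E_-$. Define $F$ to be the identity on all other summands, and as follows on the chosen one.

- If the summand is a line, let $F(\zeta)=-\zeta$.
- Otherwise it is a copy of $\mathbb C$ on which shifts act by $N$th roots of unity. Let $F(\zeta)=\zeta^{N+1}$.

Then $F$ is an equivariant polynomial mapping. It maps $S$ into $E_-\setminus\{0\}$ with degree $-1$ or $N+1$.

There is $\varepsilon_0>0$ such that, for all small $z$, the map $y\mapsto PF(y+z)$ has this same degree and has modulus at least $\varepsilon_0$ on $S$. Since the degree is not one,
$$\sup_{S+z}|\varphi-F|\ge\varepsilon_0\quad\text{for every }\varphi\in\mathcal I.$$
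Lemma 4.1 completes the proof. ∎

## 5. Conclusion

One-channel convolutional flows with kernel size 2 have the shift equivariant UAP in $W^{s,p}$ exactly when $s<1$ and $sp\le\lfloor(N-1)/2\rfloor$. With pooling, the critical exponent is $\lfloor N/2\rfloor$, and the positive result includes $s=1$. In both problems, the smallest flow architecture of [1] has the same critical exponent as the class of all equivariant Lipschitz flows.

Some questions remain open. We do not treat the invariant problem for $s>1$. At its endpoint $sp=\lfloor N/2\rfloor$, we have an answer only for odd $N$ and $s<1$, where the first paragraph of Section 3.5 gives universality. Finally, the lower bounds use invertibility. For discrete networks whose layers may fold the state space, our ranges are sufficient, but we do not know whether they are necessary.
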